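\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\Cc{\mathcal C}
\def\Pc{\mathcal P}
\def\Hc{\mathcal H}
\def\Ec{\mathcal E}
\def\X{\mathbf X}
\def\x{\mathbf x}
\def\1{\mathbf 1}
\def\bt{{\boldsymbol\theta}}
\def\TV{\mathrm{TV}}
\def\nt{n_{\mathrm{test}}}
\def\nest{n_{\mathrm{est}}}

\begin{document}

\title{About the sample size needed to test the ``simplifying'' assumption in vines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a vine whose lower trees are simplified, the conditional margins are compositions of bivariate functions. This is commonly expected to free tests of the simplifying assumption from the curse of dimensionality. We determine when it does, for pair-copula densities with $s\geq 2$ bounded derivatives. For every regular vine on $d$ variables, the required sample size is polynomial if and only if the dependence strengths allowed in the successive trees sum to $O(\log d)$. Otherwise, it is exponential in this sum. If instead the Kullback--Leibler divergence from independence is at most $B\leq d$, the logarithm of the sample size for the worst vine is of exact order $B^{1-1/(2s)}d^{1/(2s)}$. In particular, the sample size is superpolynomial even for nearly independent vectors. The same laws hold for density estimation.
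\end{abstract}

\medskip

{\bf MSC:} 62G10, 62H05, 62C20.

\section{Introduction}

Consider a random vector $\X=(X_1,\ldots,X_d)$ with uniform margins and a positive density. For an index $a$ and a set $J$ of other indices, let $Z_{a|J}:=F_{a|J}(X_a|\X_J)$ be the conditional rank of $X_a$ given $\X_J$. The conditional copula of $(X_a,X_b)$ given $\X_J$ is the conditional law of $(Z_{a|J},Z_{b|J})$. The simplifying assumption says that this law is the same for all values of $\X_J$. It is made at every node of most vine models (Aas et al. 2009); Nagler (2025) reviews the debate about it.

\medskip

Derumigny and Fermanian (2017) asked for general tests of this assumption. They showed that it amounts to the independence of $(Z_{a|J},Z_{b|J})$ and $\X_J$, and built several statistics on this fact. Other tests are due to Acar et al. (2013) and Gijbels et al. (2017). The difficulty is that conditional ranks are not observed. Some restriction on the conditional margins is unavoidable, because conditional independence is a special case of the assumption and cannot be tested in general (Shah and Peters 2020; see also Sutherland 2026). Ordinary smoothness in $\x_J$ is of little help when $J$ is large.

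\medskip

Vines seem to provide the right restriction. If the nodes below $(a,b|J)$ are simplified, the two conditional ranks can be computed recursively from bivariate copulas. Nagler and Czado (2016) proved that this recursion estimates a simplified vine density at the bivariate rate, for every fixed $d$. Derumigny and Fermanian point to it as the way around the curse of dimensionality, but leave aside the analysis of tests based on recursive pseudo-observations. The hierarchical test of Kurz and Spanhel (2022) rests on the same recursion, with parametric pair-copulas and a fixed $d$.

\medskip

Much less is known when $d$ grows. The closest work is that of Gauss and Nagler (2025), on stepwise estimation in parametric vines. They give sufficient conditions for consistency, and verify them for Farlie--Gumbel--Morgenstern (FGM) pair-copulas whose parameters in tree $l$ are at most $(l+1)^{-\beta}$, $\beta>1$. In a nonparametric setting, Holmsen et al. (2026) report that errors accumulate along the trees. We know of no lower bound that tells whether this is a defect of particular procedures or of the problem itself.

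\begin{example}
Let $W_1,\ldots,W_d$ be independent standard Gaussian variables. Set $Y_1=W_1$ and $Y_k=\rho W_{k-1}+\sqrt{1-\rho^2}\,W_k$. This is a simplified canonical vine with one non-trivial pair-copula per tree. On the Gaussian scale, the recursion reads
$$W_k=(Y_k-\rho W_{k-1})/\sqrt{1-\rho^2}.$$
When $\rho>1/\sqrt2$, the moving average is not invertible, and an error made in the first tree grows geometrically. We will see that such an amplification is possible in every vine structure, even with very weak dependence, and that no procedure can undo it.
\end{example}

The paper has two main results. Theorem~\ref{thm:trees} determines the sample size needed to test the simplifying assumption when dependence is bounded tree by tree. It gives a necessary and sufficient condition for avoiding the curse of dimensionality, which is the same for all regular vines. Theorem~\ref{thm:info} treats a bound on the total amount of dependence, and shows that no such bound, however small, is enough. In both cases, the upper and lower bounds agree up to constants in the exponent, and they hold for density estimation too. Thus the bivariate rate of Nagler and Czado is attainable, but the factor in front of it must in general grow exponentially with $d$.

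\medskip

Section~\ref{sec:tests} states the results and builds a test that attains them. Section~\ref{sec:lower} proves the lower bounds. Notations are listed in Appendix~\ref{app:not}. The bound on error propagation behind the upper bounds is proved in Appendix~\ref{app:proof}.

\section{Tests of the simplifying assumption along a vine}
\label{sec:tests}

\subsection{The hypotheses}

Let $d\geq3$, and fix a known regular vine. We call the edges $e=(a,b|J)$ of its trees \emph{nodes}. The \emph{level} of $e$ is $|e|:=|J|+1$, and its \emph{support} is $S_e:=J\cup\{a,b\}$. We use the following standard facts (Bedford and Cooke 2002; Kurowicka and Cooke 2006).

\begin{itemize}
\item[(V1)] Every pair $\{a,b\}$ is the conditioned pair of exactly one node. The nodes whose supports lie in $S_e$ form a regular vine on $S_e$.
\item[(V2)] If $e=(a,b|J)$ and $J\neq\emptyset$, there are $a',b'\in J$ such that $(a,a'|J\setminus a')$ and $(b,b'|J\setminus b')$ are nodes, called the \emph{children} of $e$. If $|J|\geq2$, then $J$ is the support of a node.
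\item[(V3)] For every copula density $p$ that is bounded away from zero and infinity, simplified or not, $\int p\log p=\sum_{(a,b|J)}I(X_a;X_b|\X_J)$, where $I$ denotes mutual information.
\end{itemize}

By (V1), a support that is strictly included in $S_e$ cannot contain both $a$ and $b$. It therefore lies in the support of a child of $e$.

\medskip

The node $(a,b|J)$ has the \emph{inputs} $(a|J)$ and $(b|J)$, and the \emph{outputs} $(a|J\cup b)$ and $(b|J\cup a)$. These symbols are the \emph{margins} of the vine, and the level of $(a|J)$ is $|J|$. The simplified vine with pair-copula densities $(c_e)$ has the density $\prod_e c_e(Z_{a|J},Z_{b|J})$, where
\begin{equation}
\label{eq:rec}
Z_{a|J\cup b}=h_e(Z_{a|J}|Z_{b|J}),\qquad h_e(u|v):=\int_0^u c_e(u',v)\,du',
\end{equation}
and symmetrically for the other output. The law of $\X_{S_e}$ depends only on the nodes inside $S_e$.

\medskip

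Fix an integer $s\geq2$, $\lambda\in(0,1)$ and $L>0$. Let $\Cc$ be the set of copula densities $c\in C^s([0,1]^2)$ such that $c\geq\lambda$, and such that $c-1$ and its partial derivatives of order at most $s$ are bounded by $L$. We measure the dependence at $e$ by $t_e:=\|c_e-1\|_{L^2}\leq L$. Two models $\Pc$ of simplified vines with pair-copulas in $\Cc$ will be considered:
\begin{itemize}
\item $\Pc_\tau$, in which $t_e\leq\tau_{|e|}$ for all $e$, for given numbers $L\geq\tau_1\geq\cdots\geq\tau_{d-1}\geq0$;
\item $\Pc^B$, in which $\sum_e t_e^2\leq B$.
\end{itemize}
We have $t_e^2/(2+2L)\leq\int c_e\log c_e\leq t_e^2$. By (V3), the second constraint is therefore a bound on the Kullback--Leibler divergence from independence, up to a constant factor.

\medskip

A departure from the simplifying assumption at $e=(a,b|J)$ is measured by
$$\Delta_e(P):=\sup_{u,v,A}\Big|\mathrm{Cov}_P\big(\1(Z_{a|J}\leq u,\,Z_{b|J}\leq v),\,\1(\X_J\in A)\big)\Big|,$$
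where $A$ ranges over boxes, i.e. products of intervals. This is a population version, over boxes, of the Kolmogorov--Smirnov independence statistic of Derumigny and Fermanian. For $\delta\in(0,1)$, we test $\Hc_0:P\in\Pc$ against
\begin{center}
$\Hc_1(\delta)$: for some node $e=(a,b|J)$, we have $\Delta_e(P)\geq\delta$, and the laws of\\ $\X_{J\cup a}$ and $\X_{J\cup b}$ are the same as under some member of $\Pc$.
\end{center}
So the assumption fails at a node, and holds everywhere below it. This is the situation for which sequential tests are designed.

\medskip

Let $\nt(\Pc,\delta)$ be the least $n\geq1$ for which some test based on $n$ i.i.d. observations has both error probabilities at most $1/3$, uniformly over $\Hc_0$ and $\Hc_1(\delta)$. Let $\nest(\Pc,\delta)$ be the least $n\geq1$ for which some estimator satisfies $\EE_P\TV(\hat P,P)\leq\delta$ for all $P\in\Pc$, where $\TV$ is the total variation distance.

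\subsection{The required sample sizes}

The letter $C$ denotes large constants that may change from line to line. They depend only on $(s,\lambda,L)$, and also on $B_0$ in the setting of Theorem~\ref{thm:info}.

\begin{thm}
\label{thm:trees}
Set $T:=\tau_1+\cdots+\tau_{d-1}$. For every regular vine and every $\delta\in(0,1)$,
$$\max\{\nt(\Pc_\tau,\delta),\,\nest(\Pc_\tau,\delta)\}\leq d^{C}e^{CT}\,\delta^{-2-2/s},$$
and
$$\min\{\nt(\Pc_\tau,d^{-6}/C),\,\nest(\Pc_\tau,1/C)\}\geq d^{-C}e^{T/C}.$$
Hence, along any sequence of regular vines, either sample size is bounded by a polynomial in $d$ and $1/\delta$ if and only if $T=O(\log d)$.
\end{thm}

\begin{thm}
\label{thm:info}
Fix $B_0>0$. For $B_0\leq B\leq d$, set $N:=B^{1-1/(2s)}\,d^{1/(2s)}$. For every regular vine and every $\delta\in(0,1)$,
$$\max\{\nt(\Pc^B,\delta),\,\nest(\Pc^B,\delta)\}\leq Ce^{CN}\,\delta^{-2-2/s}.$$
For a canonical vine,
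$$\min\{\nt(\Pc^B,1/C),\,\nest(\Pc^B,1/C)\}\geq C^{-1}e^{N/C}.$$
\end{thm}

Some particular cases follow, for the values of $\delta$ that appear in the lower bounds.

\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Constraint & Vine & Sample size\\
\hline
none & any & $\exp\Theta(d)$\\
truncation after $k$ trees & any & polynomial iff $k=O(\log d)$\\
$\tau_l=L\,l^{-\beta}$, $\beta\geq1$ & any & polynomial\\
$\tau_l=L\,l^{-\beta}$, $0\leq\beta<1$ & any & $\exp\Theta(d^{1-\beta})$\\
$\sum_e t_e^2\leq B$, $B$ fixed & canonical & $\exp\Theta(d^{1/(2s)})$\\
\hline
\end{tabular}
\end{center}

\begin{rem}
The lower bounds carry over to any larger model, for instance one with unknown margins or unbounded copula densities. In the null laws that prove them, only one pair-copula is unknown, and it lies in the first tree. The violation is visible by comparing the two boxes $\{X_1\leq1/2\}$ and $\{X_1>1/2\}$ at a known node. In Theorem~\ref{thm:info}, an observer of the true conditional ranks would detect it from a number of observations that does not depend on $d$.
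\end{rem}

\subsection{A test based on the independence property}

The upper bounds rest on the next result, whose proof is given in Appendix~\ref{app:proof}.

\begin{prop}
\label{prop:sens}
If $P,P'\in\Pc$ have the pair-copula densities $(c_e)$ and $(c'_e)$, then
$$\TV(P,P')\leq\kappa\max_e\|c_e-c'_e\|_\infty,$$
with $\kappa=Cd^3e^{CT}$ when $\Pc=\Pc_\tau$, and $\kappa=Ce^{CN}$ when $\Pc=\Pc^B$.
\end{prop}

We will also use the following consequence of the triangle inequality. For two laws $P$ and $Q$ of $(X_a,\X_J)$,
\begin{equation}
\label{eq:condTV}
\EE_P\,\TV\big(P(\cdot|\X_J),Q(\cdot|\X_J)\big)\leq2\,\TV(P,Q).
\end{equation}

{\it Proof of the upper bounds in Theorems~\ref{thm:trees} and~\ref{thm:info}:}
Set $\eta=\delta/200$. The sup-norm entropy of $\Cc$ at scale $\epsilon$ is at most $C\epsilon^{-2/s}$ (Kolmogorov and Tikhomirov 1959). By Proposition~\ref{prop:sens}, $\Pc$ contains an $\eta$-net for $\TV$ whose log-cardinality is at most $H:=Cd^2(\kappa/\eta)^{2/s}$.

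Consider the minimum distance estimator on this net (Yatracos 1985; Devroye and Lugosi 2001, Chapter 6). Its error is at most $3\eta$ plus twice the largest deviation of the empirical measure over a fixed family of at most $e^{2H}$ sets. Hoeffding's inequality gives $\nest\leq CH/\delta^2$.

For the test, take two independent samples of size $CH/\delta^2$. For each node $f$, apply the same estimator to $\X_{S_f}$ on the first sample, using the marginals of the net. With probability at least $5/6$, the error is at most $4\eta$ for all $f$ such that the law of $\X_{S_f}$ is a marginal of a member of $\Pc$.

For $e=(a,b|J)$ with $J\neq\emptyset$, the fits at its two children provide conditional cdfs $\hat F_{a|J}$ and $\hat F_{b|J}$. They give pseudo-observations $\hat Z_{a|J}$ and $\hat Z_{b|J}$ on the second sample. Let $\hat\Delta_e$ be the empirical version of $\Delta_e$ computed from them, and reject $\Hc_0$ when $\max_e\hat\Delta_e>\delta/2$.

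Suppose that both fits are $4\eta$-accurate. Given the first sample and $\X_J$, the symmetric difference of $\{\hat Z_{a|J}\leq u\}$ and $\{Z_{a|J}\leq u\}$ has probability at most $\sup_x|\hat F_{a|J}-F_{a|J}|(x|\X_J)$. By~(\ref{eq:condTV}), the mean of this bound is at most $8\eta$. So using pseudo-observations changes each covariance in $\Delta_e$ by at most $32\eta<\delta/6$.

Boxes have Vapnik--Chervonenkis dimension at most $2d$. Thus, with probability at least $5/6$, the sampling errors of all the $\hat\Delta_e$ are at most $\delta/4$ once the second sample has size $Cd/\delta^2$. On the intersection of the two good events, every $\hat\Delta_e$ is below $\delta/2$ under $\Hc_0$. Under $\Hc_1(\delta)$, the statistic of the offending node exceeds $\delta/2$. Hence $\nt\leq CH/\delta^2$.

Finally, in Theorem~\ref{thm:info}, powers of $d$ are absorbed by $Ce^{CN}$, because $N\geq d^{1/(2s)}/C$. $\Box$

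\begin{rem}
The proof applies to any subset of $\Cc$, with its own entropy. Take a family that is Lipschitz, for the sup-norm, in a bounded finite-dimensional parameter. Since $\kappa\leq e^{Cd}$ in all cases, we get $\nt=O\big(d^2(d+\log(1/\delta))/\delta^2\big)$ without any decay of the dependence. The exponential cost is therefore specific to nonparametric pair-copulas.
\end{rem}

\section{Lower bounds through ``hidden'' margins}
\label{sec:lower}

We put a tiny unknown perturbation in one pair-copula of the first tree, and let the other nodes amplify it until some conditional margin cannot be predicted from the data. Priors with independent parameters on many small cells are classical; see Robins et al. (2009), for instance. The work here lies in the amplification.

\subsection{The link with the simplifying assumption}

Set $\psi(u):=1-2u$ and $g(u):=\sin^{2s+1}(2\pi u)$. We write $\mathrm{FGM}(t)$ for the copula density $1-t\psi(u)\psi(v)$. For $t\in(0,1)$, its $h$-function
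\begin{equation}
\label{eq:fgm}
h(u|v)=u+t\,(2v-1)\,u(1-u)
\end{equation}
increases in both arguments. Let $\epsilon_0\leq1/8$ be a constant, small enough for all the pair-copula densities below to belong to $\Cc$ and to take values in $[1/2,3/2]$.

\medskip

Start from a simplified vine and a node of level one, which we label $(1,2)$. For an integer $M$ and $\theta\in[0,1]$, let $P_\theta$, with density $p_\theta$, be the simplified vine obtained by adding
\begin{equation}
\label{eq:source}
\theta\,\epsilon\,g(Mx_1)\,\psi(x_2),\qquad \epsilon:=\epsilon_0\,d^{-1}M^{-s},
\end{equation}
to $c_{12}$. For $\bt\in[0,1]^M$, define $P_\bt$ in the same way, with $\theta_j$ in place of $\theta$ on the \emph{strip} $\{(j-1)/M\leq x_1<j/M\}$.

Since $g$ vanishes to the order $2s+1$ at the integers, the perturbation is of class $C^s$, with derivatives bounded by $C\epsilon_0/d$. Since $\int_0^1g=0$, it preserves the uniform margins, and both $h$-functions of $c_{12}$ depend only on $\theta_j$ on the $j$-th strip. By~(\ref{eq:rec}), the density of $P_\bt$ equals $p_{\theta_j}$ on this strip.

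Unless otherwise stated, expectations in this section refer to the joint law under which $\theta$ is uniform on $[0,1]$ and $\X\sim P_\theta$ given $\theta$. We write $\bar P:=\int P_\theta\,d\theta$.

\begin{prop}
\label{prop:hidden}
Assume that $P_\bt\in\Pc$ for all $\bt$, and set $r:=\EE\,\TV(P_\theta,\bar P)$.
\begin{enumerate}
\item[(i)] If $r>0$, then $\nest(\Pc,r/4)\geq rM/2$.
\item[(ii)] Assume that, for a node $e=(a,b|J)$ with $1\in J$,
$$p_\theta(\x)=p_\theta(\x_J)\{1+G(\theta,\x_J)\psi(x_a)\},\qquad|G|\leq1/2.$$
Set $v:=\EE\,\mathrm{Var}(G|\X_J)$ and $\delta:=v/512$. Then $r\geq v/8$. If $M\delta^2\geq12$, then $\nt(\Pc,\delta)\geq\sqrt{M/2}$.
\end{enumerate}
\end{prop}

{\it Proof:} Draw $\bt$ uniformly on $[0,1]^M$. The strips visited by the observations are uniform and independent of $\bt$.

(i) Obtain $\bt'$ by redrawing the coordinates of $\bt$ on the unvisited strips. Then $\bt$ and $\bt'$ have the same joint law with the data. Let $r_j$ be half the expected integral of $|p_\theta-p_{\theta'}|$ over the $j$-th strip, for independent uniform $\theta$ and $\theta'$. We have $r_j\leq1/M$, and $\sum_jr_j\geq r$ by convexity. Hence $\EE\,\TV(P_\bt,P_{\bt'})\geq r-n/M$. By the triangle inequality, the Bayes risk of any estimator is at least $(r-n/M)/2$.

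(ii) Set $\bar G:=\EE[G|\X_J]$. By~(\ref{eq:condTV}), $r\geq\EE|G-\bar G|/8\geq v/8$. Let $Q_\theta$ have the density
$$p_\theta(\x_J)\Big\{1+G\,\psi(x_a)+\tfrac14(G-\bar G)\,\mathrm{sign}(\tfrac12-x_1)\cos(2\pi x_a)\,\psi(x_b)\Big\},$$
and define $Q_\bt$ strip by strip. This density is positive. The laws of $\X_{J\cup a}$ and $\X_{J\cup b}$ are the same under $Q_\bt$ and $P_\bt$.

By the definition of $\bar G$, we have $\int Q_\theta\,d\theta=\bar P$. Therefore, the mixtures of $P_\bt^{\otimes n}$ and of $Q_\bt^{\otimes n}$ agree on the event that no strip is visited twice. Their total variation distance is at most $n^2/(2M)$.

It remains to bound $\Delta_e(Q_\bt)$ from below. The conditional median $\mu(G)$ of $X_a$ solves $\mu+G\mu(1-\mu)=1/2$. Thus $\mu\in[3/8,5/8]$ and $\mu'\leq-1/5$. It follows that $\Lambda(G):=\sin(2\pi\mu(G))/(2\pi)$ has a derivative at least $1/8$. The conditional copula of $(X_a,X_b)$ at the point $(1/2,1/2)$ equals
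$$\tfrac14+\tfrac1{16}(G-\bar G)\,\mathrm{sign}(\tfrac12-x_1)\,\Lambda(G).$$
Consequently,
$$\mathrm{Cov}_{Q_\bt}\big(\1(Z_{a|J}\leq\tfrac12,Z_{b|J}\leq\tfrac12),\1(X_1\leq\tfrac12)\big)=\tfrac1{32}\,\EE_{P_\bt}[(G-\bar G)\Lambda(G)].$$
The prior mean of this quantity is $\EE\,\mathrm{Cov}(G,\Lambda(G)|\X_J)/32\geq v/256=2\delta$. It is a sum of $M$ independent terms, each bounded by $1/M$. By Chebyshev's inequality, $Q_\bt$ satisfies $\Hc_1(\delta)$ with prior probability at least $11/12$. A test with both errors at most $1/3$ then forces $n^2/(2M)\geq1/4$. $\Box$

\subsection{Amplification in an arbitrary vine}

{\it Proof of the lower bounds in Theorem~\ref{thm:trees}:}
We may assume that $T\geq C_1\log d$ for a large constant $C_1$, since the claim is trivial otherwise. Let $k$ be the largest level at most $d-2$ with $\tau_k\geq1/d$. Then
$$\tau_2+\cdots+\tau_{k-1}\geq T-1-3L\geq T/2.$$
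Take a node $e^*$ of level $k+1$, and call its conditioning set $J^*$. Give the copula $\mathrm{FGM}(\epsilon_0\tau_l)$ to every node of level $l$ inside $J^*$, and the independence copula to all other nodes. Apply~(\ref{eq:source}) at a first-level node $(1,2)$ inside $J^*$, to be chosen below. All the $P_\bt$ belong to $\Pc_\tau$.

\medskip

{\it Step 1: a sensitive conditional rank.} A dot denotes differentiation in $\theta$, at fixed $\x$. Let $E$ be the event that $X_2$ and the fractional part of $MX_1$ both lie in $[1/8,3/8]$. Then $P_\theta(E)\geq1/32$. On $E$, both outputs $\omega$ of the node $(1,2)$ satisfy $\dot Z_\omega\geq\epsilon/(CM)$.

Consider a node $(a,b|J)$ of level $l\geq2$ inside $J^*$. Write $U=Z_{a|J}$ and $V=Z_{b|J}$. By~(\ref{eq:fgm}),
$$\dot Z_{a|J\cup b}=c(U,V)\,\dot U+2\epsilon_0\tau_l\,U(1-U)\,\dot V.$$
So all these derivatives are nonnegative on $E$.

Fix $\theta$, and set $[Y]:=(\EE_{P_\theta}[\1_EY^{-1/2}])^{-2}$ for $Y\geq0$ on $E$. The reverse Minkowski inequality gives $[Y+Y']\geq[Y]+[Y']$. If $[\dot U]>0$, then $\{1,2\}\subset J\cup a$, so $\1_E$ and $\dot U$ are functions of $\X_{J\cup a}$. The same holds for $\dot V$ and $\X_{J\cup b}$. Moreover,
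$$\EE_{P_\theta}[c(U,V)^{-1/2}|\X_{J\cup a}]=\int c(U,v)^{1/2}dv\leq1,\qquad \EE_{P_\theta}[\{U(1-U)\}^{-1/2}|\X_{J\cup b}]\leq2\pi.$$
We deduce that
\begin{equation}
\label{eq:grow}
[\dot Z_{a|J\cup b}]\geq[\dot Z_{a|J}]+\frac{\epsilon_0\tau_l}{20}\,[\dot Z_{b|J}].
\end{equation}

Consider the linear recursion obtained by replacing~(\ref{eq:grow}) with an equality. If it starts from the value $1$ at all the outputs of level one, it ends with $\prod_{l=2}^{k-1}(1+\epsilon_0\tau_l/20)\geq e^{T/C}$ at an output $\omega^*$ of the top node of $J^*$. By linearity, some first-level node contributes a fraction at least $1/d$ of this value. We choose it as the node $(1,2)$. Then, for every $\theta$,
$$[\dot Z_{\omega^*}]\geq R:=\frac{e^{T/C}}{C\,d^2M^{s+1}}.$$
Let $M$ be the largest integer such that $R\geq2^{32}$. If $C_1$ is large enough, $M\geq e^{T/C}$ for a constant $C$ that does not depend on $C_1$.

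By Markov's inequality, the event $E\cap\{\dot Z_{\omega^*}>\sqrt R\}$ has probability at least $1/32-R^{-1/4}$ under the joint law of $(\theta,\X)$. Under the product of the laws of $\theta$ and $\X$, its probability is at most $R^{-1/2}$. Indeed, for $\x\in E$, the map $\theta\mapsto Z_{\omega^*}$ is nondecreasing, with values in $[0,1]$. Thus $r\geq1/64$, and Proposition~\ref{prop:hidden}(i) gives the bound on $\nest$.

\medskip

{\it Step 2: an unpredictable conditional rank.} Pinsker's inequality gives $I(\theta;\X_{J^*})\geq2r^2$. Applying (V3) to $P_\theta$ and to $\bar P$, we get
$$I(\theta;\X_{J^*})=\sum_{(a,b|J)\text{ inside }J^*}\big\{I(X_a;X_b|\X_J,\theta)-I(X_a;X_b|\X_J)\big\}.$$
For each of these nodes, let $c$ be its unperturbed FGM density. Set $\bar U:=\EE[U|\X_{J\cup a}]$ and $\bar V:=\EE[V|\X_{J\cup b}]$. Since $\EE[\psi(\bar U)|\X_J]=0$, the function $c(\bar U,\bar V)$ is a probability density with respect to the product of the conditional laws of $X_a$ and $X_b$ given $\X_J$, under $\bar P$. By Gibbs' inequality,
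$$I(X_a;X_b|\X_J)\geq\EE\log c(\bar U,\bar V).$$
At every node but $(1,2)$, we have $I(X_a;X_b|\X_J,\theta)=\EE\log c(U,V)$. The corresponding term of the sum is then at most $C\,\EE(|U-\bar U|+|V-\bar V|)$. The term of $(1,2)$ is at most $C\epsilon\leq r^2$, because $M$ is large.

Hence some node $f_1$ inside $J^*$ has an input $\omega=(w|S\setminus w)$, with $w\in S$, such that
\begin{equation}
\label{eq:spread}
\EE\big|Z_\omega-\EE[Z_\omega|\X_S]\big|\geq d^{-2}/C.
\end{equation}
This rank depends on $\theta$, so $\{1,2\}\subset S$.

\medskip

{\it Step 3: the tested node.} Let $f_0$ be the child of $f_1$ with support $S$. Extend this pair to a sequence $f_0,f_1,\ldots,e^*$ in which each node is a child of the next one. Let $f_i=(a,b|J)$ be the first of them whose conditioning set contains $w$. It exists because $w\in J^*$. Also $i\geq2$, because $w$ is a conditioned variable of both $f_0$ and $f_1$.

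Label $a$ and $b$ so that $f_{i-1}$ has the support $J\cup a$. By (V2) and the minimality of $i$, we have $f_{i-1}=(a,w|J\setminus w)$. The only child of this node whose support contains $w$ has the support $J$. This child is $f_{i-2}$, so $S\subset J$.

Now define a new family. Keep the pair-copulas inside $S$, including the perturbed one. Put $\mathrm{FGM}(\epsilon_0/d)$ at $f_{i-1}$, whose level is at most $k$, and put independence everywhere else. The new laws $P_\bt$ still belong to $\Pc_\tau$. The law of $(\theta,\X_S)$ is unchanged, and $\X_{J\setminus S}$ is independent of $(\theta,\X_S)$.

Therefore, Proposition~\ref{prop:hidden}(ii) applies at $f_i$, with $G=\epsilon_0(2Z_\omega-1)/d$. By~(\ref{eq:spread}), $v\geq d^{-6}/C$. The condition $M\delta^2\geq12$ holds when $C_1$ is large, and the bound on $\nt$ follows. $\Box$

\subsection{Amplification with little dependence}

The previous construction uses a large total amount of dependence. To save on it, we alternate between oscillating and monotone pair-copulas.

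In a canonical vine, the nodes are $(j,i|1,\ldots,i-1)$ with $i<j$. The ranks $W_i:=Z_{i|1,\ldots,i-1}$ are independent and uniform. We say that $X_j$ \emph{reads} $W_i$ through $c$ when $c$ is the pair-copula at this node, with $W_i$ as its second argument. All unspecified pair-copulas are independence copulas.

\medskip

A \emph{stage} takes an earlier rank $W$ as its input, and adds $k$ \emph{leaves} followed by one \emph{hub}. It has an amplitude $t\leq1/8$, a frequency $\nu$ and a phase $\chi$.
\begin{itemize}
\item Each leaf reads $W$ through $1+t\,\psi(u)\,\xi(w)$, where $\xi(w)$ is $\cos(\nu w+\chi)$ minus its mean over $[0,1]$.
\item The hub reads the rank of each leaf through $\mathrm{FGM}(t)$.
\end{itemize}
The output of the stage is the rank of its hub. We call $I:=kt^2$ the \emph{cost} of the stage. Its nodes contribute at most $I$ to $\sum_et_e^2$.

Write $x_1,\ldots,x_k$ for the values of the leaves, $y$ for the value of the hub, and $\xi\in[-2,2]$ for the value of $\xi(W)$. The ranks of the leaves are $w_i=x_i+t\xi x_i(1-x_i)$. The output is $\Gamma_\xi:=u_k$, where $u_0=y$ and $u_i=h(u_{i-1}|w_i)$, with $h$ as in~(\ref{eq:fgm}). Given the earlier variables, the stage has the density
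$$q_\xi=\partial_y\Gamma_\xi\prod_{i=1}^kf_\xi(x_i),\qquad f_\xi:=1+t\xi\psi.$$

We will track a negative moment of the distance between two draws from the posterior. Negative moments of this kind are used for random flows (Baxendale and Stroock 1988). Choosing parameters by averaging them goes back to Kaufman (1968). Set $\zeta:=1/(2s+2)$.

\begin{lemma}
\label{lem:stage}
If $I\leq1$, then, for all $\xi,\xi',\xi''\in[-2,2]$,
$$\int\frac{q_\xi\,q_{\xi'}}{q_{\xi''}}\,|\Gamma_\xi-\Gamma_{\xi'}|^{-\zeta}\leq C\,(I|\xi-\xi'|)^{-\zeta}.$$
\end{lemma}

{\it Proof:} Let $\ell(u):=\log\{u/(1-u)\}$ and $z=t(2w-1)$. Then
$$\ell(h(u|w))=\ell(u)+\log(1+z-zu)-\log(1-zu).$$
The derivative in $u$ of the last two terms together is $z^2/\{(1+z-zu)(1-zu)\}$. Thus $\partial\ell(h)/\partial\ell(u)\in[1,1+t^2]$. Similarly, $\partial\ell(h)/\partial w\in[t,4t]$. Since $(1+t^2)^k\leq3$, the chain rule gives
$$1\leq\frac{\partial\ell(\Gamma_\xi)}{\partial\ell(y)}\leq3,\qquad 1\leq\frac{\partial_\xi\ell(\Gamma_\xi)}{t^2\sum_ix_i(1-x_i)}\leq12.$$
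In particular, $\ell(\Gamma_\xi)$ varies by at most $12$ when $\xi$ ranges over $[-2,2]$. Hence $\Gamma_\xi(1-\Gamma_\xi)$ and $\partial_y\Gamma_\xi$ vary by bounded factors, and
$$|\Gamma_\xi-\Gamma_{\xi'}|\geq C^{-1}I\,|\xi-\xi'|\;\Gamma_\xi(1-\Gamma_\xi)\;\frac1k\sum_ix_i(1-x_i).$$

First integrate in $y$. The ratio $\partial_y\Gamma_{\xi'}/\partial_y\Gamma_{\xi''}$ is bounded, and
$$\int\{\Gamma_\xi(1-\Gamma_\xi)\}^{-\zeta}\,\partial_y\Gamma_\xi\,dy=\int_0^1\{u(1-u)\}^{-\zeta}du<\infty.$$
Next, by convexity, $\{k^{-1}\sum_ix_i(1-x_i)\}^{-\zeta}\leq k^{-1}\sum_i\{x_i(1-x_i)\}^{-\zeta}$. In the $i$-th term of this mean, the integral in $x_i$ is bounded. Each of the other leaves contributes the factor
$$\int\frac{f_\xi f_{\xi'}}{f_{\xi''}}=1+\int\frac{(f_\xi-f_{\xi''})(f_{\xi'}-f_{\xi''})}{f_{\xi''}}\leq1+Ct^2.$$
The product of these factors is at most $e^{CI}\leq C$. $\Box$

\medskip

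{\it Proof of the lower bounds in Theorem~\ref{thm:info}:}
Since $N\leq d$, we may assume that $d$ is large. Apply~(\ref{eq:source}) to the independence copula at the node $(1,2)$, and set $W^{(0)}:=W_2$. Append successive stages. The $j$-th one has the input $W^{(j-1)}$, the output $W^{(j)}$ and a cost $I_j\leq1$. All of them have the amplitude $t=\epsilon_0m^{-s}$ and frequencies in $[m,2m]$, for some $m\geq1$. Their pair-copulas then belong to $\Cc$.

\medskip

{\it Step 1: a recursion.} Let $\X^{(j)}$ collect the variables up to the end of stage $j$, with $\X^{(0)}=(X_1,X_2)$. Given $\X^{(j)}$, draw $\theta$ and $\theta'$ independently from the posterior, and set
$$\Ec_j:=\EE\,\big|W^{(j)}(\theta,\X^{(j)})-W^{(j)}(\theta',\X^{(j)})\big|^{-\zeta}.$$
We have $W^{(0)}=X_2+\theta\epsilon\,g(MX_1)X_2(1-X_2)$, and the posterior density of $\theta$ given $\X^{(0)}$ is at most $3$. Since $|g|^{-\zeta}$ is integrable, $\Ec_0\leq C\epsilon^{-\zeta}$.

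Let $\pi$ be the posterior law of $\xi(W^{(j-1)})$ given $\X^{(j-1)}$, and set $\bar q:=\int q_\xi\,\pi(d\xi)$. By Bayes' formula,
$$\Ec_j=\EE\iint\pi(d\xi)\,\pi(d\xi')\int\frac{q_\xi\,q_{\xi'}}{\bar q}\,|\Gamma_\xi-\Gamma_{\xi'}|^{-\zeta}.$$
Jensen's inequality gives $1/\bar q\leq\int\pi(d\xi'')/q_{\xi''}$. By Lemma~\ref{lem:stage},
$$\Ec_j\leq CI_j^{-\zeta}\,\EE\iint|\xi-\xi'|^{-\zeta}\,\pi(d\xi)\,\pi(d\xi').$$
Now
$$|\xi(w)-\xi(w')|=2\,\big|\sin\big(\tfrac\nu2(w+w')+\chi\big)\big|\,\big|\sin\big(\tfrac\nu2(w-w')\big)\big|,$$
and the mean of $|\sin|^{-\zeta}$ over an interval $[z,2z]$ is at most $C(1+z^{-\zeta})$. So the mean of $|\xi(w)-\xi(w')|^{-\zeta}$ over $\chi\in[0,2\pi]$ and $\nu\in[m,2m]$ is at most $C\{1+(m|w-w'|)^{-\zeta}\}$.

The law of $(\theta,\X^{(j-1)})$ does not depend on the frequency and phase of stage $j$. We can therefore fix them, stage after stage, so that
\begin{equation}
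\label{eq:energy}
\Ec_j\leq C_2\,I_j^{-\zeta}\,(1+m^{-\zeta}\Ec_{j-1}),
\end{equation}
where $C_2$ depends only on $s$.

\medskip

{\it Step 2: the choice of the stages.} Fix $K\geq1$ with $C_2K^{-\zeta}\leq1/2$. Set $I_*:=\min(B_0,1)/4$, and assume $\epsilon_0^2\leq I_*$. Let $\mu:=(d/B)^{1/(2s)}\geq1$, so that $N=B\mu$ and $N\mu^{2s-1}=d$. For small constants $\epsilon_1$ and then $\epsilon_2$, set
$$m:=\max(2K,\epsilon_1\mu),\qquad j_*:=\lfloor\epsilon_2N\rfloor.$$
Use $j_*$ stages with costs in $[K/m,2K/m]$, followed by one stage with a cost in $[I_*,2I_*]$. This is possible because $t^2\leq\min(K/m,I_*)$.

The first $j_*$ stages cost at most $2K\epsilon_2B/\epsilon_1\leq B/4$ in total. They use at most $Cj_*m^{2s-1}\leq C\epsilon_2d\leq d/4$ variables. The last stage costs at most $B/2$, and it has at most
$$2I_*m^{2s}/\epsilon_0^2\leq\max\{C,\ \epsilon_1^{2s}d/(2\epsilon_0^2)\}\leq d/4$$
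leaves. So all the stages fit in $J:=\{1,\ldots,d-2\}$. Finally, let $X_{d-1}$ read $W^{(j_*+1)}$ through $\mathrm{FGM}(\epsilon_0)$. This node and the node $(1,2)$ together add at most $B/4$ to $\sum_et_e^2$. Thus all the $P_\bt$ belong to $\Pc^B$.

\medskip

{\it Step 3: conclusion.} For $j\leq j_*$, (\ref{eq:energy}) gives $\Ec_j\leq(m^\zeta+\Ec_{j-1})/2$. Hence
$$\Ec_{j_*}\leq m^\zeta+C\,2^{-j_*}(dM^s)^\zeta.$$
Let $M$ be the largest integer for which the last term is at most one. Since $N/\log d\to\infty$, we have $M\geq e^{N/C}$ for large $d$. One more application of~(\ref{eq:energy}) yields $\Ec_{j_*+1}\leq3C_2I_*^{-\zeta}$.

Apply Proposition~\ref{prop:hidden} at the node $(d-1,d|J)$, with $G=\epsilon_0(2W^{(j_*+1)}-1)$. The unused variables of $J$ are independent of $(\theta,\X^{(j_*+1)})$. By Jensen's inequality,
$$v\geq2\epsilon_0^2\,\Ec_{j_*+1}^{-2/\zeta}\geq1/C.$$
Both lower bounds follow. $\Box$

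\section{Conclusion}

In a simplified vine, only bivariate functions have to be estimated, but they may have to be estimated with a precision that is exponential in the depth. We have measured the effect of this on tests of the simplifying assumption and on density estimation. Truncation at a logarithmic level, or a decay of the dependence like $1/l$, keeps both problems polynomial in every vine structure. A slower power decay does not, and a small total dependence is no guarantee either.

\medskip

Several questions remain open. Our upper bounds assume known univariate margins and pair-copula densities that are smooth up to the boundary, which excludes tail dependence. They use a minimum distance estimator that is not computationally efficient, and we do not know whether a stepwise estimator attains them. The constants in the exponents are not identified. Lastly, the lower bound of Theorem~\ref{thm:info} is proved for canonical vines only, and other structures might be easier under that constraint.

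\appendix

\section{Notations}
\label{app:not}

\begin{center}
\begin{tabular}{ll}
$e=(a,b|J)$, $|e|$, $S_e$ & a node, its level $|J|+1$ and its support $J\cup\{a,b\}$\\
$\omega=(a|J)$, $Z_\omega$ & a margin, of level $|J|$, and its conditional rank\\
$c_e$, $h_e$, $t_e$ & pair-copula density, $h$-function and $\|c_e-1\|_{L^2}$\\
$\Cc$ & smooth copula densities, with the parameters $s,\lambda,L$\\
\hline
$\Pc_\tau$, $T$ & the model with $t_e\leq\tau_{|e|}$, and $\sum_l\tau_l$\\
$\Pc^B$, $N$ & the model with $\sum_et_e^2\leq B$, and $B^{1-1/(2s)}d^{1/(2s)}$\\
$\Delta_e$ & departure from the simplifying assumption at $e$\\
$\nt$, $\nest$ & minimal sample sizes for testing and estimation\\
\hline
$P_\theta$, $P_\bt$, $\bar P$ & perturbed vines, and the mixture of the $P_\theta$\\
$D_\omega$, $\alpha_\omega$, $\beta_\omega$ & derivative of a margin, and its two mean squared norms
\end{tabular}
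\end{center}

\section{Proof of Proposition~\ref{prop:sens}}
\label{app:proof}

\subsection{Preliminaries}

Let $\omega=(a|J)$ be a margin of level $k$. By (V2), $J$ can be ordered as $w_1,\ldots,w_k$ in such a way that $(a,w_l|w_1,\ldots,w_{l-1})$ is a node for $l=1,\ldots,k$. These nodes form the \emph{chain} of $\omega$. The $l$-th one has the inputs
$$\omega^{l-1}:=(a|w_1,\ldots,w_{l-1})\qquad\text{and}\qquad\omega_l:=(w_l|w_1,\ldots,w_{l-1}),$$
and the output $\omega^l$, with $\omega^k=\omega$. The chain of $\omega_l$ consists of the nodes with the conditioned pairs $\{w_l,w_j\}$, $j<l$. Hence \emph{the chains of $\omega_1,\ldots,\omega_k$ are disjoint}. Taking $k=d-1$ also shows that the joint density is the product of the conditional densities of $d$ margins.

\medskip

Fix $P\in\Pc$. Move one pair-copula density, called the \emph{source}, in a direction of class $C^s$ with zero margins and sup-norm at most one. A dot now denotes the derivative in this direction. For $\omega=(a|J)$, define the random function
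$$D_\omega(u):=\dot F_{a|J}\big(F_{a|J}^{-1}(u|\X_J)\,\big|\,\X_J\big),\qquad u\in[0,1].$$
It is of class $C^1$ and vanishes at $0$ and $1$. Moreover, $D'_\omega(Z_\omega)$ is the score of the conditional density of $X_a$ given $\X_J$. With norms taken on $[0,1]$, set
$$\alpha_\omega:=\EE_P\|D'_\omega\|_2^2,\qquad\beta_\omega:=\EE_P\|D_\omega\|_{2s}^2\leq\alpha_\omega.$$
The score of $P$ has an $L^1(P)$-norm at most $d\max_\omega\sqrt{\alpha_\omega}$.

In both models, the set of admissible families $(c_e)$ is convex. Differentiate along the segment from $(c_e)$ to $(c'_e)$, and sum over the sources. This shows that Proposition~\ref{prop:sens} holds with
\begin{equation}
\label{eq:kappa}
\kappa=d^3\sup\sqrt{\alpha_\omega},
\end{equation}
the supremum being over $P\in\Pc$, sources, directions and margins.

At level zero, $\alpha_\omega=\beta_\omega=0$. At the outputs of the source, $\beta_\omega\leq\alpha_\omega\leq\lambda^{-2}$. The other nodes are covered by the next lemma. Set $\gamma:=1-1/s\geq1/2$.

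\begin{lemma}
\label{lem:step}
Let $e=(a,b|J)$ be a node other than the source, and $t=t_e$. Denote $(a|J)$, $(b|J)$ and $(a|J\cup b)$ by $1$, $2$ and $\omega$. Then
\begin{align}
\alpha_\omega&\leq\alpha_1+2t\sqrt{\alpha_1\alpha_2}+Ct^{2\gamma}(\beta_1+\beta_2),\label{eq:a}\\
\beta_\omega&\leq(1+Ct^{1+\gamma})\beta_1+2t\sqrt{\beta_1\alpha_2}+Ct^{2\gamma}\beta_2.\label{eq:b}
\end{align}
\end{lemma}

{\it Proof:} Condition on $\X_J$. The functions $D:=D_1$ and $\Phi:=D_2$ are then fixed, and $v=Z_{b|J}$ is uniform. Subscripts $u$ and $v$ on $c$ and $h$ denote partial derivatives. By~(\ref{eq:rec}),
$$D_\omega(h(u|v))=c\,D(u)+h_v\,\Phi(v),\qquad D'_\omega(h(u|v))=D'(u)+\frac{c_uD(u)+c_v\Phi(v)}{c}.$$
The Gagliardo--Nirenberg inequality on the square (Nirenberg 1959) gives
$$\|\nabla c\|_{L^{2/\gamma}}\leq C\,\|c-1\|_{L^2}^{\gamma}\,\|c-1\|_{C^s}^{1/s}\leq Ct^\gamma.$$
Since $\gamma/2+1/(2s)=1/2$, H\"older's inequality yields
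\begin{equation}
\label{eq:GN}
\iint c_u^2D^2\leq Ct^{2\gamma}\|D\|_{2s}^2,\qquad\iint c_v^2\Phi^2\leq Ct^{2\gamma}\|\Phi\|_{2s}^2.
\end{equation}

By a change of variable, the mean over $v$ of $\|D'_\omega\|_2^2$ equals
$$\|D'\|_2^2+2\iint D'\,(c_uD+c_v\Phi)+\iint\frac{(c_uD+c_v\Phi)^2}{c}.$$
We have $\int c_u\,dv=0$. An integration by parts gives
$$\iint D'c_v\Phi=-\iint(c-1)D'\Phi'\leq t\,\|D'\|_2\|\Phi'\|_2.$$
Use~(\ref{eq:GN}) for the last term, and take expectations with the Cauchy--Schwarz inequality. This proves~(\ref{eq:a}).

\medskip

For~(\ref{eq:b}), the same change of variable gives $\|D_\omega\|_{2s}=\|D+R(\cdot,v)\|_{2s}$, where
$$R(u,v):=(c^{1+1/(2s)}-1)\,D(u)+c^{1/(2s)}\,h_v\,\Phi(v).$$
The space $L^{2s}$ is $2$-uniformly smooth (see Ball et al. 1994): there is a linear form $\Lambda_D$, of norm $\|D\|_{2s}$, such that
$$\|D+f\|_{2s}^2\leq\|D\|_{2s}^2+2\Lambda_D(f)+(2s-1)\|f\|_{2s}^2\qquad\text{for all }f.$$
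Therefore,
\begin{equation}
\label{eq:smooth}
\int\|D_\omega\|_{2s}^2\,dv\leq\|D\|_{2s}^2+2\|D\|_{2s}\Big\|\int R\,dv\Big\|_{2s}+C\int\|R\|_{2s}^2\,dv.
\end{equation}

Set $A_1(v):=\sup_u|c(u,v)-1|$ and $A_2(v):=\sup_u|h_v(u|v)|$. The function $c(\cdot,v)-1$ vanishes somewhere, and $A_2(v)^2\leq\int c_v^2\,du$. Hence
$$\int A_1^2\leq2t\,\|c_u\|_{L^2}\leq Ct^{1+\gamma},\qquad\int A_2^2\,\Phi^2\leq Ct^{2\gamma}\|\Phi\|_{2s}^2.$$
Thus the last term of~(\ref{eq:smooth}) is at most $Ct^{1+\gamma}\|D\|_{2s}^2+Ct^{2\gamma}\|\Phi\|_{2s}^2$.

For the middle term, we use three bounds that hold for every $u$. Since $\int(c-1)\,dv=0$, a Taylor expansion gives
$$\Big|\int(c^{1+1/(2s)}-1)\,dv\Big|\leq C\int A_1^2\leq Ct^{1+\gamma}.$$
An integration by parts gives
$$\Big|\int h_v\Phi\,dv\Big|=\Big|\int(h-u)\,\Phi'\,dv\Big|\leq t\,\|\Phi'\|_2.$$
Finally,
$$\int|c^{1/(2s)}-1|\,|h_v\Phi|\,dv\leq C\int A_1A_2|\Phi|\leq C\,t^{(1+\gamma)/2}\,t^\gamma\|\Phi\|_{2s}.$$
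Multiplied by $2\|D\|_{2s}$, the last bound is at most $Ct^{1+\gamma}\|D\|_{2s}^2+Ct^{2\gamma}\|\Phi\|_{2s}^2$. Taking expectations in~(\ref{eq:smooth}) proves~(\ref{eq:b}). $\Box$

\subsection{The model $\Pc_\tau$}

We have $\beta_\omega\leq\alpha_\omega$, and $t^{2\gamma}\leq Ct$ because $2\gamma\geq1$. By~(\ref{eq:a}), above the level of the source, the largest $\alpha_\omega$ grows by a factor at most $1+C\tau_l$ at level $l$. Hence $\alpha_\omega\leq Ce^{CT}$ for all $\omega$, and~(\ref{eq:kappa}) gives the result. $\Box$

\subsection{The model $\Pc^B$}

Set $m:=(d/B)^{1/(2s)}$, so that $N=mB=d\,m^{1-2s}$. Let $K\geq2$ be a large constant, to be fixed at the end. If $m<K$, then $d\leq K^{2s-1}N$, and the previous bound with $\tau_l\equiv L$ is enough. So assume $m\geq K$. Until $K$ is fixed, the constants $C$ do not depend on it.

\medskip

{\it Step 1: discounting the levels.} Define
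$$q_l:=m^{-2s}+\sum_{|e|=l}t_e^2,\qquad\varphi_k:=Km\sum_{l\leq k}q_l.$$
Then $\varphi_k\leq2KN$ for all $k$. Distinguishing $t\geq m^{-s}$ from $t<m^{-s}$ shows that $t^{1+\gamma}\leq m(t^2+m^{-2s})$. For $K$ large, the factor $1+Ct^{1+\gamma}$ in~(\ref{eq:b}) is therefore at most $e^{\varphi_l-\varphi_{l-1}}$ at level $l$.

Let $\omega$ be a margin of level $k$. Denote by $t_1,\ldots,t_k$ the values of $t_e$ along its chain, and set
$$\rho_l:=e^{\varphi_{l-1}-\varphi_k}\leq1,\qquad\sigma_\omega:=m^{-2s}+\sum_{l=1}^k\rho_l\,t_l^2.$$
A comparison with $\int_0^{\varphi_k}e^{z-\varphi_k}dz$ gives $\sum_l\rho_lq_l\leq1/(Km)$. We deduce that
\begin{equation}
\label{eq:sums}
m\sigma_\omega\leq1,\qquad\sum_l\rho_l\leq\frac{m^{2s-1}}K,\qquad\rho_l\,\sigma_{\omega^{l-1}}\leq\sigma_\omega,\qquad\sum_l\rho_l\,\sigma_{\omega_l}\leq\frac1{Km}.
\end{equation}
The first bound uses $m\geq K\geq2$, and the second uses $q_l\geq m^{-2s}$. For the last two, note that a node of level $j$ has the weight $e^{\varphi_{j-1}-\varphi_{l-1}}$ in $\sigma_{\omega^{l-1}}$ or $\sigma_{\omega_l}$. Multiplying this weight by $\rho_l$ gives $\rho_j$. Since the chains of the $\omega_l$ are disjoint, the last sum is at most $\sum_j\rho_jq_j$.

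\medskip

{\it Step 2: summing along a chain.} Suppose that nonnegative numbers satisfy $z_0=0$ and $z_l\leq z_{l-1}+a_l+2b_l\sqrt{z_{l-1}}$. Their maximum $z$ satisfies $z\leq\sum a_l+2\sqrt z\sum b_l$, so that $z\leq2\sum a_l+4(\sum b_l)^2$.

By Lemma~\ref{lem:step}, this applies to $z_l=\alpha_{\omega^l}$ and to $z_l=e^{-\varphi_l}\beta_{\omega^l}$. If the source belongs to the chain, it adds a constant to one of the $a_l$. For a margin of level $j$, write $\hat\alpha:=e^{-3\varphi_j}\alpha$ and $\hat\beta:=e^{-3\varphi_j}\beta$. Using $\rho_l\leq1$, we obtain
$$\hat\beta_\omega\leq C\,\Sigma_1,\qquad\hat\alpha_\omega\leq C\,(\Sigma_1+\Sigma_2),$$
where
$$\Sigma_1:=1+\sum_l\rho_l\,t_l^{2\gamma}\hat\beta_{\omega_l}+\Big(\sum_l\rho_l\,t_l\sqrt{\hat\alpha_{\omega_l}}\Big)^2,\qquad\Sigma_2:=\sum_l\rho_l^2\,t_l^{2\gamma}\hat\beta_{\omega^{l-1}}.$$

\medskip

{\it Step 3: induction on the level.} Set $A:=Km^{2s}$ and $y_\omega:=m\sigma_\omega+\sigma_\omega^\gamma$. We claim that
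\begin{equation}
\label{eq:claim}
\hat\beta_\omega\leq A\,y_\omega\qquad\text{and}\qquad\hat\alpha_\omega\leq A\,m^2\sigma_\omega.
\end{equation}
This is clear at level zero. Assume that it holds below the level of $\omega$, and write $\sigma=\sigma_\omega$.

We bound the three terms of $\Sigma_1$. First, $1\leq A\sigma/K$. Second, every margin $\omega'$ satisfies $y_{\omega'}^s\leq2^s\,m\sigma_{\omega'}$, because $m\sigma_{\omega'}\leq1$ and $s\geq2$. H\"older's inequality and~(\ref{eq:sums}) then give
$$\sum_l\rho_l\,t_l^{2\gamma}\hat\beta_{\omega_l}\leq A\,\sigma^\gamma\Big(\sum_l\rho_l\,y_{\omega_l}^s\Big)^{1/s}\leq2K^{-1/s}A\,\sigma^\gamma.$$
Third, by the Cauchy--Schwarz inequality,
$$\Big(\sum_l\rho_l\,t_l\sqrt{\hat\alpha_{\omega_l}}\Big)^2\leq\sigma\,Am^2\sum_l\rho_l\,\sigma_{\omega_l}\leq A\,m\sigma/K.$$
Thus $\Sigma_1\leq4K^{-1/s}A\,y_\omega$.

For $\Sigma_2$, the third bound in~(\ref{eq:sums}) implies $\rho_l\,y_{\omega^{l-1}}\leq y_\omega$. By H\"older's inequality again,
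$$\Sigma_2\leq A\,y_\omega\,\sigma^\gamma\Big(\sum_l\rho_l\Big)^{1/s}\leq K^{-1/s}A\,\big(m^{2+\gamma}\sigma^{1+\gamma}+m^{1+\gamma}\sigma^{2\gamma}\big)\leq2K^{-1/s}A\,m^2\sigma.$$
The last inequality uses $m\sigma\leq1$ and $2\gamma\geq1$. Moreover, $y_\omega\leq2m^2\sigma$, because $\sigma\geq m^{-2s}$. Altogether,
$$\hat\beta_\omega\leq CK^{-1/s}A\,y_\omega,\qquad\hat\alpha_\omega\leq CK^{-1/s}A\,m^2\sigma.$$
Fixing $K$ large enough proves~(\ref{eq:claim}).

\medskip

It follows that $\alpha_\omega\leq Km^{2s+1}e^{6KN}$ for every margin. Both $d$ and $m$ are bounded by a constant times a power of $N$. Hence~(\ref{eq:kappa}) gives $\kappa\leq Ce^{CN}$. $\Box$

\section*{References}

\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Aas, K., Czado, C., Frigessi, A. and Bakken, H. (2009). Pair-copula constructions of multiple dependence. {\it Insurance Math. Econom.} 44.
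\item Acar, E.F., Craiu, R.V. and Yao, F. (2013). Statistical testing of covariate effects in conditional copula models. {\it Electron. J. Stat.} 7.
\item Ball, K., Carlen, E.A. and Lieb, E.H. (1994). Sharp uniform convexity and smoothness inequalities for trace norms. {\it Invent. Math.} 115.
\item Baxendale, P.H. and Stroock, D.W. (1988). Large deviations and stochastic flows of diffeomorphisms. {\it Probab. Theory Related Fields} 80.
\item Bedford, T. and Cooke, R.M. (2002). Vines: a new graphical model for dependent random variables. {\it Ann. Statist.} 30.
\item Derumigny, A. and Fermanian, J.-D. (2017). About tests of the ``simplifying'' assumption for conditional copulas. {\it Depend. Model.} 5. arXiv:1612.07349.
\item Devroye, L. and Lugosi, G. (2001). {\it Combinatorial Methods in Density Estimation}. Springer.
\item Gauss, J. and Nagler, T. (2025). Properties of stepwise parameter estimation in high-dimensional vine copulas. arXiv:2511.17291.
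\item Gijbels, I., Omelka, M. and Veraverbeke, N. (2017). Nonparametric testing for no covariate effects in conditional copulas. {\it Statistics} 51.
\item Holmsen, S., {\O}ksnes, B.O., Hob{\ae}k Haff, I., Richardson, S. and Ramezani-Kebrya, A. (2026). Non-parametric mutual information estimation with vine copulas. arXiv:2611.07693.
\item Kaufman, R. (1968). On Hausdorff dimension of projections. {\it Mathematika} 15.
\item Kolmogorov, A.N. and Tikhomirov, V.M. (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. {\it Uspekhi Mat. Nauk} 14.
\item Kurowicka, D. and Cooke, R.M. (2006). {\it Uncertainty Analysis with High Dimensional Dependence Modelling}. Wiley.
\item Kurz, M.S. and Spanhel, F. (2022). Testing the simplifying assumption in high-dimensional vine copulas. {\it Electron. J. Stat.} 16. arXiv:1706.02338.
\item Nagler, T. (2025). Simplified vine copula models: state of science and affairs. arXiv:2410.16806.
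\item Nagler, T. and Czado, C. (2016). Evading the curse of dimensionality in nonparametric density estimation with simplified vine copulas. {\it J. Multivariate Anal.} 151.
\item Nirenberg, L. (1959). On elliptic partial differential equations. {\it Ann. Scuola Norm. Sup. Pisa} 13.
\item Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. {\it Electron. J. Stat.} 3.
\item Shah, R.D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. {\it Ann. Statist.} 48.
\item Sutherland, D.J. (2026). Conditional independence is not (quite) pointwise testable. arXiv:2609.24221.
\item Yatracos, Y.G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. {\it Ann. Statist.} 13.
\end{list}

\end{document}
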